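\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ub}{\mathbb U}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\N}{\mathcal N}
\newcommand{\nn}{\langle n\rangle}
\newcommand{\NN}{\langle N\rangle}
\newcommand{\ok}{\otimes k}
\newcommand{\tr}{\operatorname{tr}}

\title[Truncations of Kronecker Powers]{Truncations of Kronecker Powers of a Haar Unitary Matrix: A Counterexample and a Local Law for Coordinate Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Farrell and Nadakuditi stated a local MANOVA law for
\[
\Pi_1U^{\ok}\Pi_2U^{\ok *}\Pi_1,
\]
with $U$ an $n\times n$ Haar unitary matrix, $k\le c_0\log n$, and arbitrary projections $\Pi_1,\Pi_2$. We show that the statement is false for $k\ge2$. We then give a short proof of their Stieltjes transform estimate, with the same exponents, for coordinate projections whose index sets each have a nearly constant number of points on the lines parallel to one common axis. For these projections we also compare eigenvalue counts in short intervals with the MANOVA measure, in general at a weaker rate than they stated.
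\end{abstract}
\maketitle

\section{Introduction}

How much randomness is needed to put two subspaces in generic position? If $\Pi_1$ and $\Pi_2$ are the orthogonal projections onto the subspaces, the angles between them are recorded by the eigenvalues of $\Pi_1\Pi_2\Pi_1$. One can therefore rotate the second subspace at random and ask for the distribution of these eigenvalues.

Free probability gives the answer for a uniformly distributed rotation. Let $U$ be Haar distributed on the unitary group $\Ub(n)$, and let $\Pi_1,\Pi_2$ have ranks $pn$ and $qn$, where $0<p,q<1$. By Voiculescu's theorem \cite{Voi91}, the spectral measure of $\Pi_1U\Pi_2U^*\Pi_1$ approaches the distribution of $\mathsf{PQP}$, where $\mathsf P,\mathsf Q$ are free projections of traces $p,q$. This distribution is \cite[Example 3.6.7]{VDN92}
\[
\mu_M:=(1-\min(p,q))\delta_0+\max(p+q-1,0)\delta_1+f_M(x)\,dx,
\]
where
\[
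f_M(x):=\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi x(1-x)}1_{[\lambda_-,\lambda_+]}(x),
\qquad
\lambda_\pm:=p+q-2pq\pm\sqrt{4pq(1-p)(1-q)}.
\]

Wachter \cite{Wac80} found this law in multivariate analysis of variance (MANOVA). The Haar model is a Jacobi ensemble, and its fine spectral statistics are known \cite{Col05,Joh08}. Kunisky \cite{Kun23} obtained the same global limit for random subsets of incoherent tight frames. Freeness in tensor products, and notions that replace it when it fails, are studied in \cite{CG17,CGM19,NP25}.

Farrell and Nadakuditi \cite{FN15} considered a rotation with far less randomness, namely a Kronecker power. Their matrix is
\begin{equation}\label{eq:matrix}
X:=\Pi_1U^{\ok}\Pi_2U^{\ok *}\Pi_1,
\end{equation}
where $\Pi_1,\Pi_2$ now have ranks $pn^k$ and $qn^k$. Their main theorem asserts that, for all such projections, the spectrum of $X$ follows $\mu_M$ on polynomially small scales.

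That theorem cannot be proved as stated, because it is false. Let $n$ be even, let $k\ge 2$, and let $H$ be a coordinate projection of rank $n/2$ on $\C^n$. If
\begin{equation}\label{eq:example}
\Pi_1=H\otimes I\otimes I^{\otimes(k-2)}\quad\text{and}\quad
\Pi_2=I\otimes H\otimes I^{\otimes(k-2)},
\end{equation}
then $X=H\otimes UHU^*\otimes I^{\otimes(k-2)}$ is a projection and has no eigenvalue in $(0,1)$. We know of no earlier correction.

We prove a replacement for truncations in the literal sense, that is, for submatrices of $U^{\ok}$. For every deterministic choice of rows and columns, the spectrum is close to an explicit measure. Under a balance condition this measure is $\mu_M$, and the Stieltjes transform estimate of \cite{FN15} holds over its whole range of exponents. The next section contains the statements, some remarks on their scope, and a plan of the proof.

\section{Main results}

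The Stieltjes transform of a probability measure $\nu$ is
\[
m_\nu(z):=\int\frac{d\nu(x)}{x-z},\qquad \Im z>0.
\]
Let $\mu$ be the empirical spectral measure of $X$, and abbreviate $m:=m_\mu$ and $m_M:=m_{\mu_M}$. Let $\N(E,\eta)$ count the eigenvalues of $X$ in $I_{E,\eta}:=[E-\frac\eta2,E+\frac\eta2]$. We write $\nn:=\{1,\dots,n\}$, and $\tr$ is always the \emph{normalized} trace.

The parameters in \cite[Theorem 2.1]{FN15} (we follow the arXiv version throughout) are
\begin{equation}\label{eq:parameters}
\begin{gathered}
0<c_0<\tfrac12,\qquad 1\le k\le c_0\log n,\qquad s,\alpha,\beta>0,\\
\alpha+2\beta=\tfrac12-c_0,\qquad \eta=\rho^{1/4}n^{-\beta}\log^{(s+5)/2}n.
\end{gathered}
\end{equation}
The assertion is that, for some absolute constants $C,\rho>0$, all projections and all $\kappa>0$,
\begin{align}
\P\Big(\sup_{E\in[\lambda_-+\kappa,\lambda_+-\kappa]}|m(E+i\eta)-m_M(E+i\eta)|>\frac{C}{n^\alpha\kappa^2}\Big)&\le2n^{k+2}e^{-\log^sn},\label{eq:FN1}\\
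\P\Big(\sup_{E\in[\lambda_-+\kappa,\lambda_+-\kappa]}\Big|\frac{\N(E,\eta)}{\eta n^k}-f_M(E)\Big|>\frac{C}{n^\alpha\kappa^2}\Big)&\le2n^{k+2}e^{-\log^sn}.\label{eq:FN2}
\end{align}

\begin{theorem}\label{thm:false}
Fix any $C,\rho>0$ and any $c_0,\alpha,\beta$ as in \eqref{eq:parameters}. Take $s=3$, $\kappa=\frac14$ and $p=q=\frac12$, and let $n$ be even and sufficiently large.
\begin{enumerate}
\item[(a)] For $2\le k\le c_0\log n$ and the projections \eqref{eq:example}, both \eqref{eq:FN1} and \eqref{eq:FN2} fail. Their left sides equal $1$.
\item[(b)] If $\beta<\min(\frac\alpha2,\frac1{12})$, then \eqref{eq:FN2} also fails for $k=1$.
\end{enumerate}
\end{theorem}

Suppose now that $\Pi_1,\Pi_2$ are the coordinate projections onto sets $S_1,S_2\subset\nn^k$ of sizes $pn^k,qn^k$. Define their \emph{imbalance} by
\[
\varepsilon:=\frac1{n^k}\sum_L\Big(\big||S_1\cap L|-pn\big|+\big||S_2\cap L|-qn\big|\Big),
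\]
where $L$ runs over the $n^{k-1}$ lines $\nn\times\{(i_2,\dots,i_k)\}$. By symmetry, any other axis would serve equally well.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Assume \eqref{eq:parameters} with $\rho=1$. Let $\Pi_1,\Pi_2$ be coordinate projections such that $pn,qn$ are integers and $\varepsilon\le n^{c_0-1/2}$. Then, with probability at least $1-2ne^{-\log^sn}$,
\begin{align}
\sup_{E\in\R}|m(E+i\eta)-m_M(E+i\eta)|&\le\frac C{n^\alpha},\label{eq:main1}\\
\sup_{E\in\R}\Big|\frac{\N(E,\eta)}{\eta n^k}-\frac{\mu_M(I_{E,\eta})}\eta\Big|&\le\frac C{n^\alpha}+\frac C{n^{(\alpha+c_0)/2}}.\label{eq:main2}
\end{align}
In particular, \eqref{eq:FN1} holds for these projections.
\end{theorem}

We deduce this from a result that needs no balance and allows an extra deterministic tensor factor. Let $r\ge1$, let $\Pi_1,\Pi_2$ act on $(\C^n)^{\ok}\otimes\C^r$, and extend \eqref{eq:matrix} by setting
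\[
\U:=U^{\ok}\otimes I_r,\qquad X:=\Pi_1\U\Pi_2\U^*\Pi_1.
\]
Call the projections \emph{block diagonal} if
\[
\Pi_1=\sum_{i\in\nn^k}e_ie_i^*\otimes A(i),\qquad
\Pi_2=\sum_{i\in\nn^k}e_ie_i^*\otimes B(i),
\]
where $(e_i)$ is the standard basis and $A(i),B(i)$ are orthogonal projections on $\C^r$. For $r=1$ these are exactly the coordinate projections. Call them \emph{balanced} if, in addition,
\begin{equation}\label{eq:balanced}
\frac1n\sum_{i_1=1}^nA(i)=pI_r\quad\text{and}\quad\frac1n\sum_{i_1=1}^nB(i)=qI_r
\qquad\text{for all }i_2,\dots,i_k.
\end{equation}

To describe the approximating measure, take two free families $(\xi_c)_{c\in\nn}$ and $(\xi'_c)_{c\in\nn}$ in a tracial $C^*$-probability space $(\mathcal A,\tau)$. Each family consists of projections of trace $1/n$ that sum to $1$. Put
\[
\mathsf P:=\sum_{i\in\nn^k}\xi_{i_1}\otimes\dots\otimes\xi_{i_k}\otimes A(i),\qquad
\mathsf Q:=\sum_{i\in\nn^k}\xi'_{i_1}\otimes\dots\otimes\xi'_{i_k}\otimes B(i).
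\]
These are projections. Let $\nu_{A,B}$ be the distribution of $\mathsf{PQP}$ under $\tau^{\ok}\otimes\tr$.

\begin{theorem}\label{thm:general}
Let $n\ge3$, $k,r\ge1$ and $s>0$, and set
\[
\Lambda:=\frac{k^3\log^3n+k\log^{s/2}n}{n}.
\]
For each pair of orthogonal projections $\Pi_1,\Pi_2$, the following hold with probability at least $1-2ne^{-\log^sn}$, where $C$ is an absolute constant.
\begin{enumerate}
\item[(a)] With $\nu=\E\mu$, for all $E\in\R$ and $\eta>0$,
\begin{equation}\label{eq:general}
|m(E+i\eta)-m_\nu(E+i\eta)|\le C\Lambda(\eta^{-1}+\eta^{-4})\log^3n.
\end{equation}
\item[(b)] If the projections are block diagonal, \eqref{eq:general} also holds with $\nu=\nu_{A,B}$.
\item[(c)] If they are block diagonal and balanced, then $\nu_{A,B}=\mu_M$, and $|\mu(J)-\mu_M(J)|\le C\Lambda^{1/4}$ for every interval $J$.
\end{enumerate}
\end{theorem}

\subsection{Remarks}
Most truncations satisfy the imbalance hypothesis of Theorem~\ref{thm:main}. If $S_1,S_2$ are uniformly random sets of the given sizes, each $|S_l\cap L|$ is hypergeometric with variance at most $n/4$. Hence $\E\varepsilon\le n^{-1/2}$, and the hypothesis fails for at most a fraction $n^{-c_0}$ of the pairs. For $k=1$ the theorem covers all projections, since one may diagonalize them by Haar invariance, and then $\varepsilon=0$.

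Neither hypothesis in Theorem~\ref{thm:general}(c) can be dropped. The projections \eqref{eq:example} are diagonal, but are balanced along different axes. On the other hand, let $\Pi_1=\Pi_2$ project onto the symmetric tensors in $\C^n\otimes\C^n$. The normalized partial trace over the first factor is the scalar $\frac12+\frac1{2n}$, as \eqref{eq:balanced} requires. But this projection commutes with $U\otimes U$, so $X=\Pi_1$.

The count \eqref{eq:main2} falls short of \eqref{eq:FN2} in two ways. It uses the average of $\mu_M$ over the window instead of $f_M(E)$; some such change is forced by Theorem~\ref{thm:false}(b). Also, it attains the rate $n^{-\alpha}$ only when $\alpha\le c_0$. We do not know whether that rate holds for larger $\alpha$.

Theorem 2.2 of \cite{FN15} concerns $U\otimes V$ with $V$ deterministic. It too is contradicted by \eqref{eq:example} with $k=2$, where the matrix becomes the projection $H\otimes VHV^*$. Since $V$ can be absorbed into the blocks $B(i)$, Theorem~\ref{thm:general} with $k=1$ supplies a replacement for block diagonal projections.

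The example also locates an error in \cite{FN15}. Set $v_j:=\Pi_1U^{\ok}e_j$. The proof of Lemma 4.2 there takes the variables
\[
v_j^*\big(X-(\Pi_2)_{jj}v_jv_j^*-z\big)^{-1}v_j
\]
to be identically distributed over all $j$ with distinct entries. In \eqref{eq:example} we have $Xv_j=(\Pi_2)_{jj}v_j$, and $\|v_j\|^2\to\frac12$ in probability. So for fixed $z$ the variable tends to $-1/(2z)$ when $(\Pi_2)_{jj}=0$, and to $1/(1-2z)$ when $(\Pi_2)_{jj}=1$.

\subsection{Outline of the Approach}
We test $\mu$ against polynomials $h$. Section~\ref{sec:concentration} reduces the problem to computing $\E\int h\,d\mu$. In Section~\ref{sec:start} we place this expectation in a family $\Psi_h(N,y)$. The unitary matrix now has size $N$, and its rows and columns receive labels in $\nn$ from P\'olya urns with reinforcement $y$. Our matrix is the case $(N,y)=(n,-1/n)$, and $\nu_{A,B}$ is the case $(\infty,0)$. In Section~\ref{sec:extrapolation} we observe that $\Psi_h$ is a rational function of $(1/N,y)$ of low degree, and is bounded for $y\ge0$. Classical polynomial inequalities then force the two cases to be close. No self-consistent equation, stability estimate or continuity argument in $\eta$ is needed.

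The last step is the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV24}. It was developed for Haar unitary matrices in \cite{MdlS26,CGV24}, whose treatment of the Weingarten denominators we follow. The ingredient we add is extrapolation in the urn parameter, which lets the method handle deterministic projections that are given in just one dimension.

\section{The Concentration Result}\label{sec:concentration}

Except in the proof of Theorem~\ref{thm:false}, $C$ now denotes an absolute constant that may change from line to line. For a polynomial $h$, put $\|h\|:=\max_{[0,1]}|h|$. If $\deg h\le D$, the inequalities of Markov, Bernstein and Chebyshev \cite[Section 5.1]{BE95} give
\begin{equation}\label{eq:classical}
\|h'\|\le2D^2\|h\|,\qquad
|h'(t)|\le\frac{D\|h\|}{\sqrt{t(1-t)}}\quad(0<t<1),\qquad
\|h\|\le6^D\max_{[0,1/2]}|h|.
\end{equation}
Complex coefficients are allowed, as one sees by considering $\Re(e^{i\theta}h)$. Let $T_j$ be the Chebyshev polynomials for $[0,1]$, defined by $T_j(\frac{1+\cos\theta}2)=\cos j\theta$.

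We use the following inequality of Meckes and Meckes \cite[Corollary 17]{MM13}. If $F:\Ub(n)\to\R$ is $L$-Lipschitz for the Hilbert--Schmidt norm, then
\begin{equation}\label{eq:MM}
\P(|F(U)-\E F(U)|\ge t)\le2e^{-nt^2/(12L^2)}.
\end{equation}
As in that paper, we combine it with the Hoffman--Wielandt inequality.

\begin{lemma}\label{lem:concentration}
Let $n\ge3$ and $s>0$, and let $\Pi_1,\Pi_2$ be arbitrary orthogonal projections. With probability at least $1-2ne^{-\log^sn}$, for all $D\ge1$ and all polynomials $h$ of degree at most $D$,
\[
\Big|\int h\,d\mu-\E\int h\,d\mu\Big|\le\frac{28kD^3\log^{s/2}n}{n}\|h\|.
\]
\end{lemma}

\begin{proof}
Write $\|M\|_2:=(\tr M^*M)^{1/2}$. Let $X'$ be the matrix obtained from another unitary $U'$. Replacing the $2k$ occurrences of $U$ one at a time gives
\[
\|X-X'\|_2\le2k\|U-U'\|_2=2kn^{-1/2}\|U-U'\|_{HS}.
\]
By the Hoffman--Wielandt and Cauchy--Schwarz inequalities, the ordered eigenvalues of $X$ and $X'$ differ on average by at most $\|X-X'\|_2$. Since $\|T_j'\|\le2j^2$, the function $U\mapsto\tr T_j(X)$ is $4kj^2n^{-1/2}$-Lipschitz. By \eqref{eq:MM} and a union bound, with the stated probability
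\[
|\tr T_j(X)-\E\tr T_j(X)|\le\frac{14kj^2\log^{s/2}n}{n}\qquad(1\le j\le n).
\]
The coefficients of $h$ in the basis $(T_j)$ are Fourier cosine coefficients, so they have modulus at most $2\|h\|$. Summing over $j$ proves the lemma for $D\le n$. For $D>n$ the claimed bound exceeds $2\|h\|$ and is trivial.
\end{proof}

\section{The Starting Point}\label{sec:start}

In this section and in Lemmas~\ref{lem:rational} and~\ref{lem:mean}, the projections are block diagonal and $n,k,r,A,B$ are fixed. Call $(N,y)$ \emph{admissible} if $N$ is a positive integer and $y\ge0$, or if $(N,y)=(n,-1/n)$. For such a pair, draw labels $a_1,\dots,a_N\in\nn$ by the rule
\[
\P(a_{t+1}=c\mid a_1,\dots,a_t)=\frac{1/n+y\,\#\{t'\le t:a_{t'}=c\}}{1+ty},\qquad0\le t<N.
\]
This is the urn of Eggenberger and P\'olya \cite{EP23}. It gives independent uniform labels when $y=0$, and sampling without replacement when $y=-1/n$.

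Consider a sequence of length $v\le N$ in which each label $c$ occurs $v_c$ times. The probability that the first $v$ draws produce it is
\begin{equation}\label{eq:urn}
\frac{\prod_{c=1}^n\prod_{t=0}^{v_c-1}(1/n+ty)}{\prod_{t=0}^{v-1}(1+ty)}.
\end{equation}
This does not depend on the order of the sequence. The labels are therefore exchangeable, and \eqref{eq:urn} is valid at any $v$ distinct positions.

Let $b$ be a second sequence with the same law, and let $W$ be Haar distributed on $\Ub(N)$, with $a,b,W$ independent. For $i\in\NN^k$ write $a_i:=(a_{i_1},\dots,a_{i_k})$, and likewise for $b$. Define
\[
P:=\sum_{i\in\NN^k}e_ie_i^*\otimes A(a_i),\qquad
Q:=\sum_{i\in\NN^k}e_ie_i^*\otimes B(b_i),\qquad
\W:=W^{\ok}\otimes I_r,
\]
and
\[
\Psi_h(N,y):=\E\tr h(P\W Q\W^*P).
\]
Because $P$ and $Q$ are projections,
\begin{equation}\label{eq:apriori}
|\Psi_h(N,y)|\le\|h\|.
\end{equation}

\begin{lemma}\label{lem:ends}
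For every polynomial $h$,
\[
\Psi_h(n,-1/n)=\E\int h\,d\mu\qquad\text{and}\qquad
\lim_{N\to\infty}\Psi_h(N,0)=\int h\,d\nu_{A,B}.
\]
\end{lemma}

\begin{proof}
At $(n,-1/n)$ the sequences $a,b$ are permutations of $\nn$. Let $\Sigma_a,\Sigma_b$ be their matrices, so that $\Sigma_ae_t=e_{a_t}$. Then $P\W Q\W^*P$ is unitarily equivalent to the matrix $X$ formed from $U=\Sigma_aW\Sigma_b^*$, which is Haar distributed.

Now let $y=0$. Let $G_c$ and $G'_c$ be the coordinate projections in $\C^N$ onto $\{t:a_t=c\}$ and $\{t:b_t=c\}$. Then $P$ and $\W Q\W^*$ are given by the formulas for $\mathsf P$ and $\mathsf Q$, with $G_c$ in place of $\xi_c$ and $WG'_cW^*$ in place of $\xi'_c$. By the law of large numbers, the joint moments of the $G_c,G'_c$ converge almost surely, and $\tr G_c,\tr G'_c\to1/n$.

Voiculescu's theorem \cite[Theorem 5.4.10]{AGZ10} states that a Haar unitary matrix is almost surely asymptotically free from any independent, uniformly bounded family of Hermitian matrices with convergent joint moments. So the trace of each word in the $G_c$ and $WG'_cW^*$ tends almost surely to $\tau$ of the same word in the $\xi_c$ and $\xi'_c$. The trace of a tensor product is the product of the traces. Hence $\tr h(P\W Q\W^*P)$ is a polynomial, independent of $N$, in finitely many traces of such words, and it tends almost surely to $\int h\,d\nu_{A,B}$. Bounded convergence completes the proof.
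\end{proof}

The next lemma holds because freeness in one tensor factor passes to the whole product. This mechanism is used in \cite[Section 3]{CG17}.

\begin{lemma}\label{lem:free}
If \eqref{eq:balanced} holds, then $\nu_{A,B}=\mu_M$.
\end{lemma}

\begin{proof}
By \eqref{eq:balanced},
\[
\mathsf P-p=\sum_{i\in\nn^k}\Big(\xi_{i_1}-\frac1n\Big)\otimes\xi_{i_2}\otimes\dots\otimes\xi_{i_k}\otimes A(i),
\]
and similarly for $\mathsf Q-q$. Expand any alternating product of $\mathsf P-p$ and $\mathsf Q-q$. In each term, the first tensor factor is an alternating product of centered elements from two free families, so it has trace zero. Since $\mathsf P$ and $\mathsf Q$ are projections, every centered polynomial in one of them is a multiple of $\mathsf P-p$ or $\mathsf Q-q$. Thus they are free, with traces $p$ and $q$.
\end{proof}

\section{Extrapolation Argument and Proofs of the Theorems}\label{sec:extrapolation}

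Let $h$ have degree at most $D$, where $D\ge1$. Set
\[
d:=kD,\qquad g(x):=\prod_{c=1}^d(1-c^2x^2)^{2\lfloor d/c\rfloor},\qquad K:=\deg g+2d.
\]
Then $K\le6d(1+\log d)$, and $0\le g\le1$ on $[-1/d,1/d]$.

\begin{lemma}\label{lem:rational}
There is a polynomial $\Phi(x,y)$, of degree at most $K$ in each variable, such that
\[
\Phi(1/N,y)=g(1/N)\,g(y)\,\Psi_h(N,y)
\]
for all admissible $(N,y)$ with $N\ge d$.
\end{lemma}

\begin{proof}
The claim is linear in $h$ and clear for constants, so take $h(x)=x^\ell$ with $1\le\ell\le D$. Put $w:=k\ell\le d$. Expanding the trace gives
\[
\Psi_h(N,y)=\frac1{N^k}\sum_{i,j}
\E\tr\big[A(a_{i^1})B(b_{j^1})\cdots A(a_{i^\ell})B(b_{j^\ell})\big]\;
\E\prod_{t=1}^\ell\prod_{l=1}^kW_{i^t_l,j^t_l}\overline{W_{i^{t+1}_l,j^t_l}}.
\]
Here $i=(i^1,\dots,i^\ell)$ and $j=(j^1,\dots,j^\ell)$ run over $(\NN^k)^\ell$, and $i^{\ell+1}:=i^1$. Group the terms according to which of the $w$ entries of $i$ coincide and which of the $w$ entries of $j$ coincide. The size of each group is a product of two falling factorials, hence a polynomial in $N$.

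By \eqref{eq:urn}, the first expectation is constant on each group and does not depend on $N$. It is a ratio of polynomials in $y$. The denominator divides $\prod_{t<d}(1+ty)^2$, and the degree of the numerator is at most that of the denominator. Multiplication by $g(y)$ therefore gives a polynomial of degree at most $\deg g$.

For the second expectation we use the Weingarten formula \cite[Section 2]{CS06}. For $N\ge w$, it states that $\E\prod_{t\le w}W_{u_t,v_t}\overline{W_{u'_t,v'_t}}$ is the sum of
\[
\frac1{w!}\sum_{\lambda\vdash w}
\frac{\chi^\lambda(\mathrm{id})\,\chi^\lambda(\sigma'\sigma^{-1})}{\prod_{\square\in\lambda}(N+c(\square))}
\]
over the pairs of permutations $\sigma,\sigma'$ with $u_t=u'_{\sigma(t)}$ and $v_t=v'_{\sigma'(t)}$ for all $t$. Here the $\chi^\lambda$ are the irreducible characters of the symmetric group, and $c(\square)$ is the column index of a box minus its row index. So, with $x=1/N$, the second expectation is on each group a fixed linear combination of the functions
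\[
x^w\prod_{\square\in\lambda}(1+c(\square)x)^{-1}.
\]
Boxes with the same value $c\ne0$ lie in distinct rows (if $c>0$) or distinct columns (if $c<0$) of length greater than $|c|$. There are thus at most $d/|c|$ of them, and each denominator divides $g(x)$.

It follows that $g(x)g(y)\Psi_h(1/x,y)$ is given by a polynomial in $x$, $1/x$ and $y$, in which no exponent of $x$ or $y$ exceeds $\deg g+k+w\le K$. By \eqref{eq:apriori}, it stays bounded as $x=1/N\to0$, for each $y\ge0$. The coefficients of the negative powers of $x$ therefore vanish for all $y\ge0$, and hence identically.
\end{proof}

The following lemma is a form of the interpolation bound in \cite[Section 3]{CGV24}, which is proved there using a theorem of Rakhmanov. A damping factor gives a direct proof.

\begin{lemma}\label{lem:extrapolation}
Let $K\ge1$ be an integer. If a polynomial $\phi$ of degree at most $K$ satisfies $|\phi(1/N)|\le1$ for all integers $N\ge K$, then
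\[
|\phi(x)-\phi(0)|\le CK^3|x|\qquad\text{for all real $x$ with }|x|\le\frac1{128K^3}.
\]
\end{lemma}

\begin{proof}
We may assume $\phi\ne0$. Set
\[
\psi(t):=\phi\Big(\frac t{16K}\Big),\qquad F(t):=(1-t)^K\psi(t),\qquad M:=\|F\|=|F(t_0)|,
\]
with $t_0\in[0,1]$. We first show that $M\le2$. On $[0,\frac12]$ we have $|\psi|\le2^KM$, so $\|\psi\|\le12^KM$ by the third inequality in \eqref{eq:classical}. Hence $|F|\le(12/16)^KM<M$ on $[\frac{15}{16},1]$, and $t_0<\frac{15}{16}$.

If $t_0=0$, then $M=|\phi(0)|\le1$ by continuity. Otherwise let $N:=\lceil16K/t_0\rceil$ and $t_1:=16K/N$. Then $|F(t_1)|\le1$. Also $0\le1/t_1-1/t_0\le1/(16K)$, so $0\le t_0-t_1\le t_1/(16K)$. Since $\deg F\le2K$, Bernstein's inequality gives $|F'|\le8KM/\sqrt{t_1}$ on $[t_1,t_0]$. Therefore $M\le1+M/2$, that is, $M\le2$.

Iterating Markov's inequality now gives $|F^{(j)}(0)|\le2(8K^2)^j$. Put $t:=16Kx$, so that $8K^2|t|\le1$. By Taylor's formula,
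\[
|F(t)-F(0)|\le2\big(e^{8K^2|t|}-1\big)\le32K^2|t|,
\]
and in particular $|F(t)|\le6$. Since $K|t|\le\frac18$, we also have $|(1-t)^{-K}-1|\le2K|t|$. As $\phi(x)=(1-t)^{-K}F(t)$, we conclude that $|\phi(x)-\phi(0)|\le44K^2|t|=704K^3|x|$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $n\ge3$. For block diagonal projections and every polynomial $h$ of degree at most $D$,
\[
\Big|\E\int h\,d\mu-\int h\,d\nu_{A,B}\Big|\le\frac{C(kD\log n)^3}{n}\|h\|.
\]
\end{lemma}

\begin{proof}
Normalize $\|h\|=1$. The left side is at most $2$, so we may assume $d\le n$. Then $K\le12d\log n$, and it suffices to prove the bound $CK^3/n$. For the same reason we may assume $128K^3\le n$.

By \eqref{eq:apriori}, $|\Phi(1/N,y)|\le1$ for all integers $N\ge d$ and all $y\in[0,1/d]$. Lemma~\ref{lem:extrapolation} therefore applies to $\Phi(1/n,\cdot)$ and to $\Phi(\cdot,0)$. It gives
\[
\big|\Phi(\tfrac1n,-\tfrac1n)-\Phi(0,0)\big|
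\le\big|\Phi(\tfrac1n,-\tfrac1n)-\Phi(\tfrac1n,0)\big|+\big|\Phi(\tfrac1n,0)-\Phi(0,0)\big|
\le\frac{CK^3}n.
\]
By Lemma~\ref{lem:ends},
\[
\Phi(\tfrac1n,-\tfrac1n)=g(\tfrac1n)^2\,\E\int h\,d\mu
\qquad\text{and}\qquad
\Phi(0,0)=\int h\,d\nu_{A,B}.
\]
Finally, $0\le1-g(1/n)^2\le4\sum_{c\le d}\lfloor d/c\rfloor c^2/n^2\le4d^3/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Work on the event of Lemma~\ref{lem:concentration}. Let $\nu=\E\mu$ in case (a), and $\nu=\nu_{A,B}$ in cases (b) and (c). By Lemmas~\ref{lem:concentration} and~\ref{lem:mean},
\begin{equation}\label{eq:master}
\Big|\int h\,d(\mu-\nu)\Big|\le C\Lambda D^3\|h\|\qquad\text{whenever }\deg h\le D.
\end{equation}

Let $z=E+i\eta$, $\eta_1:=\min(\eta,1)$ and $D:=\lceil2\eta_1^{-1}\log n\rceil$. Write $2z-1=\cos(\theta+i\omega)$ with $\theta,\omega$ real. Taking imaginary parts gives $\sinh|\omega|\ge2\eta$, so $|\omega|\ge\eta_1$. Hence
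\[
|T_D(z)|=|\cos(D\theta+iD\omega)|\ge\sinh(2\log n)\ge n.
\]
The polynomial
\[
h(x):=\frac{1-T_D(x)/T_D(z)}{x-z}
\]
is therefore within $1/(n\eta)$ of $1/(x-z)$ on $[0,1]$, and $\|h\|\le2/\eta$. By \eqref{eq:master},
\[
|m(z)-m_\nu(z)|\le\frac2{n\eta}+\frac{C\Lambda\log^3n}{\eta_1^3\,\eta}.
\]
This proves (a) and (b).

In case (c), $\nu=\mu_M$ by Lemma~\ref{lem:free}. By taking limits and differences, it suffices to treat $J=[x_0,1]$ with $0<x_0<1$. We use Selberg's polynomials \cite[Chapter 1]{Mon94}: for each $D\ge1$, the indicator of an arc lies between two real trigonometric polynomials of degree at most $D$ whose difference has mean $2/(D+1)$. Apply this to the symmetric arc that corresponds to $J$ under $x=\frac{1+\cos\theta}2$, and take even parts. We obtain polynomials $h^\pm$ of degree at most $D$ with
\[
h^-\le1_J\le h^+\ \text{ on }[0,1],\qquad
\int_0^1\frac{h^+(x)-h^-(x)}{\pi\sqrt{x(1-x)}}\,dx=\frac2{D+1}.
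\]
As a function of $\theta$, the difference $h^+-h^-$ is nonnegative, so each of its $2D+1$ Fourier coefficients has modulus at most $2/(D+1)$. Thus $\|h^+-h^-\|\le4$ and $\|h^\pm\|\le5$.

Let $\mu_0$ be the atomic part of $\mu_M$. The rank of $X$ is at most $\min(p,q)n^kr$, and the ranges of $\Pi_1$ and $\U\Pi_2\U^*$ intersect in dimension at least $(p+q-1)n^kr$. So $\mu-\mu_0$ is a positive measure. Also $f_M(x)\le1/(2\pi\sqrt{x(1-x)})$, because $[\lambda_-,\lambda_+]\subset[0,1]$. Consequently
\begin{align*}
\mu(J)-\mu_M(J)&\le\int h^+\,d(\mu-\mu_0)-\int h^-f_M\,dx\\
&=\int h^+\,d(\mu-\mu_M)+\int(h^+-h^-)f_M\,dx
\le C\Lambda D^3+\frac1{D+1}.
\end{align*}
Exchanging $h^+$ and $h^-$ gives the corresponding lower bound. If $\Lambda\le1$, take $D=\lceil\Lambda^{-1/4}\rceil$. If $\Lambda>1$, there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conditions \eqref{eq:parameters} imply $\log n>2$, $\beta<\frac14$ and $\Lambda\le2n^{-1}\log^{6+s/2}n$. Substituting the value of $\eta$ gives
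\begin{gather*}
\frac{\Lambda\log^3n}{\eta^4}\le2n^{4\beta-1}\le2n^{-\alpha},\qquad
\frac{\Lambda\log^3n}{\eta}\le2n^{\beta-1}\log^7n\le Cn^{-1/2}\le Cn^{-\alpha},\\
\frac{\Lambda^{1/4}}\eta\le2n^{\beta-1/4}=2n^{-(\alpha+c_0)/2}.
\end{gather*}
So Theorem~\ref{thm:general} with $r=1$ proves \eqref{eq:main1} and \eqref{eq:main2} when $\varepsilon=0$.

In general, add or delete points on each line until it contains exactly $pn$ points of $S_1$ and $qn$ points of $S_2$. This takes $\varepsilon n^k$ changes, and alters $X$ by a matrix of rank at most $2\varepsilon n^k$. By eigenvalue interlacing, the distribution function of $\mu$ changes by at most $2\varepsilon$. Hence $\mu(I_{E,\eta})$ changes by at most $4\varepsilon$. Integration by parts shows that $m(E+i\eta)$ changes by at most $2\pi\varepsilon/\eta$. Since $\varepsilon/\eta\le n^{c_0-1/2+\beta}\le n^{-\alpha}$, both estimates follow from the balanced case. Finally, \eqref{eq:main1} implies \eqref{eq:FN1}, because the range of $E$ there is empty unless $\kappa\le\frac12$.
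\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Here $\lambda_-=0$, $\lambda_+=1$ and
\[
f_M(\tfrac12+t)=\frac1{\pi\sqrt{1-4t^2}}\ge\frac{1+2t^2}\pi\qquad(|t|<\tfrac12).
\]
The point $E=\frac12$ lies in the range of both suprema. As $n\to\infty$, the quantities $\eta$, $Cn^{-\alpha}\kappa^{-2}$ and $2n^{k+2}e^{-\log^3n}$ tend to zero, uniformly in $k\le c_0\log n$.

For (a), $X$ is a projection for every $U$. So $\N(\frac12,\eta)=0$ once $\eta<1$, whereas $f_M(\frac12)=1/\pi$. Moreover,
\[
\Im m(\tfrac12+i\eta)=\frac\eta{1/4+\eta^2}\to0,
\qquad\text{whereas}\qquad
\Im m_M(\tfrac12+i\eta)\to\pi f_M(\tfrac12)=1.
\]
Thus, for large $n$, the events in \eqref{eq:FN1} and \eqref{eq:FN2} occur for every $U$.

For (b), take $k=r=1$ and $\Pi_1=\Pi_2=H$. These projections are balanced. By Theorem~\ref{thm:general}(c), with probability tending to one,
\[
\frac{\N(\frac12,\eta)}{\eta n}-f_M(\tfrac12)\ge\frac{\eta^2}{6\pi}-O\Big(\frac{\Lambda^{1/4}}\eta\Big).
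\]
The last term is $o(\eta^2)$ because $3\beta<\frac14$, and $n^{-\alpha}=o(\eta^2)$ because $2\beta<\alpha$. The left side of \eqref{eq:FN2} therefore tends to one, while the right side tends to zero.
\end{proof}

\end{document}
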